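\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\cP}{\mathcal P}

\title{\bf An elementary proof of the convergence rate of Tsallis entropic regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate of Tsallis entropic regularized optimal transport due to Suguro--Yachimura, with the same explicit constants. The competitor is a finite sum of product measures, and it is estimated by the inequalities of Minkowski and Jensen alone. Optimal couplings, disintegration and the data processing inequality are not needed. Averaging two consecutive competitors also removes an integer rounding error in the original proof. We obtain the $\Gamma$-convergence from the same lemma, and the sharpness of the rate from Young's inequality.
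\end{abstract}

{\footnotesize\noindent{\bf Key words.} Optimal transport, Tsallis relative entropy, quantization, block approximation.}

\section{Introduction}

Optimal transport compares two probability measures through the least cost of moving one onto the other. In computations, an entropy is usually added to the cost, and one then needs to know how much this changes the optimal value.

Let $(X_i,d_i)$ $(i=1,2)$ be Polish spaces with probability measures $\mu_i$, and let $c:X_1\times X_2\to[0,\infty)$ be continuous. Write $\Pi$ for the set of couplings of $\mu_1$ and $\mu_2$, and put $P=\mu_1\otimes\mu_2$. The Monge--Kantorovich problem and its Tsallis regularization, with parameters $q>1$ and $\ep>0$, are
\[
 \OT=\inf_{\pi\in\Pi}\int c\,d\pi,\qquad
 \OT_{q,\ep}=\inf_{\pi\in\Pi}\left\{\int c\,d\pi+\ep D_q(\pi,P)\right\}.
\]
Here the Tsallis relative entropy of $\pi=\rho P$ is
\[
 D_q(\pi,P)=\int\phi_q(\rho)\,d\pi,\qquad \phi_q(x)=\frac{x^{q-1}-1}{q-1},
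\]
and $D_q(\pi,P)=\infty$ if $\pi\not\ll P$. The limiting choice $\phi_1=\log$ is the Kullback--Leibler (KL) regularization popularized by Cuturi \cite{Cu}. For computational aspects of the Tsallis case, see \cite{MNPN}.

In the KL case, Carlier--Duval--Peyr\'e--Schmitzer \cite{CDPS} introduced the block approximation to prove $\Gamma$-convergence as $\ep\to0$, and Carlier--Pegon--Tamanini \cite{CPT} used it to obtain rates of order $\ep\log(1/\ep)$. Eckstein--Nutz \cite{EN24} treated general divergences by combining quantization with the shadows of \cite{EN22}. By their method, Suguro--Yachimura \cite[Theorem 1.5]{SY} obtained a rate for $\OT_{q,\ep}-\OT$ with explicit constants that recover the KL rate as $q\to1$. More recently, Cardoso-Perell\'o--Gonz\'alez-Sanz--Nutz \cite{CGN} found the exact asymptotics for the quadratic cost on $\R^d$, under regularity assumptions. Our aim is to prove the theorem of Suguro--Yachimura directly from the definitions.

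Fix $p\in[1,\infty)$ and give $X_1\times X_2$ the metric $(d_1^p+d_2^p)^{1/p}$. We write $W_p$ for the Wasserstein distance, $\cP_p(X)$ for the probability measures with finite $p$-th moment, and $\cP^n(X)$ for those carried by at most $n$ points. Throughout, $\mu_i\in\cP_p(X_i)$, and the transport cost is finite and Lipschitz on $\Pi$:
\begin{equation}\label{cost}
 \left|\int c\,d\pi-\int c\,d\tilde\pi\right|\le L\,W_p(\pi,\tilde\pi)
 \qquad(\pi,\tilde\pi\in\Pi).
\end{equation}
This is implied by the condition $(\mathrm A_{L,C})$ of \cite{EN24,SY}, which asks for the same inequality also when the marginals of $\tilde\pi$ are perturbed.

We begin with the qualitative statement. Given positive numbers $\ep_k\to0$, define functionals on $\cP_p(X_1\times X_2)$ by
\[
 F(\pi)=\int c\,d\pi,\qquad F_k(\pi)=\int c\,d\pi+\ep_kD_q(\pi,P)\qquad(\pi\in\Pi),
\]
and $F=F_k=\infty$ outside $\Pi$.

\begin{thm}\label{thm:gamma}
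Let $1<q\le2$. Then $F_k$ $\Gamma$-converges to $F$ in the narrow topology. Each $F_k$ has a unique minimizer. These minimizers form a relatively compact sequence, and all its cluster points minimize $F$.
\end{thm}

The rate depends on how well $\mu_2$ is approximated by finitely many points.

\begin{dfn}[Quantization]
A measure $\mu\in\cP_p(X)$ satisfies $\mathrm{quant}_p(C,\beta)$ if, for every integer $n\ge1$, some $\nu_n\in\cP^n(X)$ has $W_p(\mu,\nu_n)\le Cn^{-1/\beta}$.
\end{dfn}

The following is the main theorem. We write $\log_a y=(y^{1-a}-1)/(1-a)$ for the deformed logarithm.

\begin{thm}[Convergence rate]\label{thm:rate}
Let $1<q\le2$, and let $\mu_2$ satisfy $\mathrm{quant}_p(C,\beta)$ with $\beta\ge1$. Then, for every $\ep>0$ and every real number $t\ge1$,
\begin{equation}\label{real}
 \OT_{q,\ep}-\OT\le 2LC\,t^{-1/\beta}+\ep\,\phi_q(t).
\end{equation}
In particular, for $0<\ep\le 2LC/\beta$,
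\begin{equation}\label{rate}
 \OT_{q,\ep}-\OT\le K_{1,q}\,\beta\tilde q\,\ep\log_{\tilde q}\frac1\ep
 +\frac{K_{1,q}-1}{q-1}\,\ep+K_{2,q}\,\ep^{\tilde q},
\end{equation}
where
\[
 \tilde q=\frac1{(q-1)\beta+1},\qquad
 K_{1,q}=\left(\frac{2LC}{\beta}\right)^{1-\tilde q},\qquad
 K_{2,q}=(2LC)^{1-\tilde q}\beta^{\tilde q}.
\]
\end{thm}

\begin{rem}
Inequality \eqref{rate} is that of \cite[Theorem 1.5]{SY}, with identical constants. No range of $\ep$ is displayed there, but one is necessary: the right-hand side is negative for large $\ep$, and for all $\ep$ if $LC=0$. Our condition $\ep\le2LC/\beta$ says exactly that the number of points prescribed in the proof in \cite{SY} is at least one. Proposition \ref{prop:range} shows that the statement becomes false if the factor $2$ in this condition is replaced by any larger constant. For $\ep>2LC/\beta$, taking $t=1$ in \eqref{real} gives the bound $2LC$.
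\end{rem}

\begin{rem}
The proofs in \cite{EN24,SY} move an optimal plan to a discrete marginal and back. They use $W_p$-optimal couplings and their disintegrations, the triangle inequality for $W_p$, an entropy bound for discrete marginals, and the data processing inequality to carry that bound back. We replace this chain by one observation: for an explicit competitor, the trivial inequality $\pi(\,\cdot\times A)\le\mu_1$ bounds the density pointwise.

The pointwise bound has a second use. In \cite{SY}, inequality \eqref{real} is proved for integers $t$ and then evaluated at the real minimizer, which justifies the constants only asymptotically. In \cite{EN24}, rounding costs a factor of up to $2$ in the transport term. Here the bound also controls the cross term in an average of two competitors, and so it yields every real $t\ge1$ without loss.
\end{rem}

Finally, we recover the lower bound of \cite[Theorem 1.8]{SY}, with slightly better constants.

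\begin{thm}[Sharpness of the rate]\label{thm:sharp}
Let $\mu_1=\mu_2$ be uniform on $[0,1]^d\subset\R^d$, and let $c(x,y)=\sum_{i=1}^d|x_i-y_i|$. For $q>1$, $r=q-1$ and $\ep>0$,
\[
 \OT_{q,\ep}-\OT\ \ge\ \tilde K_{1,q}(2\ep)^{\frac1{rd+1}}-\frac\ep r
 \ \ge\ \tilde K_{1,q}\,\ep^{\frac1{rd+1}}-\tilde K_{2,q}\,\ep,
\]
where
\[
 \tilde K_{1,q}=\frac{rd+1}{rd+q}
 \left[\frac{r\,(q/r)^{q/r}}{(rd+q)\,2^{d+1/r}}\right]^{\frac r{rd+1}},\qquad
 \tilde K_{2,q}=\bigl(1+2^{d+1/r}\bigr)q^{-q/r}.
\]
\end{thm}

Section \ref{sec:pre} constructs the competitor. Sections \ref{sec:gamma}, \ref{sec:rate} and \ref{sec:sharp} treat the $\Gamma$-convergence, the rate and its sharpness, in that order. The entire proof of Theorem \ref{thm:rate} is in Sections \ref{sec:pre} and \ref{sec:rate}.

\section{Preliminaries}\label{sec:pre}

\subsection{An entropy bound}

For $1<q\le2$, the function $\phi_q$ is increasing and concave on $[0,\infty)$. Hence, if a coupling $\pi=\rho P$ has bounded density, Jensen's inequality gives
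\begin{equation}\label{jensen}
 D_q(\pi,P)\le\phi_q\left(\int\rho\,d\pi\right).
\end{equation}

\subsection{One-sided block approximation}

We keep the first coordinate of a coupling and resample the second within its nearest-point cell.

\begin{lem}\label{lem:block}
For $\pi\in\Pi$ and $\nu\in\cP^n(X_2)$, there is a coupling $\pi'=\rho P\in\Pi$, with $\rho$ bounded and Borel, such that
\[
 W_p(\pi,\pi')\le2W_p(\mu_2,\nu)
 \qquad\text{and}\qquad
 \int\rho\,d\gamma\le n\quad\text{for every }\gamma\in\Pi.
\]
\end{lem}

\begin{proof}
Enumerate the support of $\nu$, and let $T(y)$ be the first of its points that is nearest to $y$. Let $A_i$ be the fibers of the Borel map $T$ that have positive $\mu_2$-measure. There are at most $n$ of them. Let the random triple $(X,Y,Y')$ have the law
\[
 \sum_i \pi|_{X_1\times A_i}\otimes\frac{\mu_2|_{A_i}}{\mu_2(A_i)}.
\]
Then $(X,Y)$ has law $\pi$, the variable $Y'$ has law $\mu_2$, and $T(Y)=T(Y')$ almost surely. Define $\pi'\in\Pi$ as the law of $(X,Y')$. By Minkowski's inequality,
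\begin{align*}
 W_p(\pi,\pi')&\le\|d_2(Y,Y')\|_{L^p}\\
 &\le\|d_2(Y,T(Y))\|_{L^p}+\|d_2(Y',T(Y'))\|_{L^p}\le2W_p(\mu_2,\nu).
\end{align*}
The last step holds because any coupling of $\mu_2$ and $\nu$ moves $y$ by at least $d_2(y,T(y))$.

Since $\pi(\,\cdot\times A_i)\le\mu_1$, we have
\[
 \pi'=\sum_i\pi(\,\cdot\times A_i)\otimes\frac{\mu_2|_{A_i}}{\mu_2(A_i)}
 \le\mu_1\otimes(w\mu_2),\qquad w=\sum_i\frac{\mathbf 1_{A_i}}{\mu_2(A_i)}.
\]
Thus $\pi'$ has a density with $0\le\rho(x,y)\le w(y)$ everywhere. Every $\gamma\in\Pi$ has second marginal $\mu_2$, so $\int\rho\,d\gamma\le\int w\,d\mu_2\le n$.
\end{proof}

\begin{rem}
The ingredients have close precedents. The coupling $\pi'$ is a one-sided form of the block approximation of \cite{CDPS,CPT}; see \cite{Stab} for another modification of a single coordinate in the KL case. It is also a double shadow of $\pi$ through $T_\#\mu_2$ in the sense of \cite{EN24}, written out explicitly. Reciprocal masses and Jensen's inequality are used in \cite[Section 3.1]{CPT} for KL, in \cite[Lemma 2.3]{EN24} for discrete marginals, and in \cite[Section 2.5]{CGN} for couplings of a measure with itself. The averaging in Section \ref{sec:rate} is akin to time sharing in rate-distortion theory.
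\end{rem}

\section{$\Gamma$-convergence of the regularized problem}\label{sec:gamma}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
The set $\Pi$ is tight and closed, hence narrowly compact. Since $c$ is continuous and nonnegative, $F$ is narrowly lower semicontinuous. Jensen's inequality for $x^q$ gives $D_q\ge0$, so $F_k\ge F$. This proves the liminf inequality.

For the limsup inequality, we may assume $\pi\in\Pi$. Finitely supported measures are $W_p$-dense in $\cP_p(X_2)$ \cite[Theorem 6.18]{Vi}, so there are $\nu_n\in\cP^n(X_2)$ with $W_p(\mu_2,\nu_n)\to0$. Put $n_k=\lceil\ep_k^{-1/2}\rceil$, and let $\pi_k$ be the coupling given by Lemma \ref{lem:block} for $\pi$ and $\nu_{n_k}$. Then $\pi_k\to\pi$ in $W_p$, hence narrowly. By \eqref{cost}, \eqref{jensen} and $\phi_q(x)\le x-1$,
\[
 F_k(\pi_k)\le F(\pi)+2LW_p(\mu_2,\nu_{n_k})+\ep_k^{1/2}\longrightarrow F(\pi).
\]

The densities of couplings that lie in $L^q(P)$ form a nonempty closed convex subset of this reflexive space. On that set, $F_k$ is finite, coercive, strictly convex and, by Fatou's lemma, lower semicontinuous. It therefore has a unique minimizer $\pi_k^*$, which lies in the compact set $\Pi$. For any cluster point $\pi^*$ and any $\pi\in\Pi$, the two inequalities above give $F(\pi^*)\le\limsup_kF_k(\pi_k^*)\le\limsup_kF_k(\pi_k)\le F(\pi)$.
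\end{proof}

\begin{rem}
In \cite[Theorem 1.2]{SY}, convergence of the minimizers is stated without passing to a subsequence. A subsequence is needed, as the following adaptation of Gw\'o\'zd\'z's KL example \cite{Gw} shows. Take uniform marginals on $\R/\mathbb Z$ and $c(x,y)=V(y-x)$. Here $V$ is Lipschitz, positive off $\{0,\frac12\}$, and for small $z\ne0$,
\[
 V(z)=z^2,\qquad V(\tfrac12+z)=z^2b(|z|),\qquad b(u)=2+\sin\log\log(1/u).
\]
For $a>0$, the normalized function $\rho_a=Z_a^{-1}(a-c)_+^{1/(q-1)}$ is the density of a coupling. It is optimal for $\ep=(q-1)Z_a^{q-1}/q$, because it minimizes $(c-a)\rho+\ep\rho^q/(q-1)$ pointwise. As $a\to0$, we have $\ep\to0$. The substitution $z=\sqrt a\,u$ and dominated convergence show that the masses near $y-x=\frac12$ and near $y-x=0$ have ratio $b(\sqrt a)^{-1/2}+o(1)$, which has no limit.
\end{rem}

\section{Convergence rate of the regularized problem}\label{sec:rate}

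\begin{proof}[Proof of Theorem \ref{thm:rate}]
Fix $\pi\in\Pi$, and write $t=n+s^2$ with an integer $n\ge1$ and $0\le s<1$. For $j=n,n+1$, apply Lemma \ref{lem:block} to $\pi$ and the measure $\nu_j$ from $\mathrm{quant}_p(C,\beta)$, and call the result $\pi_j=\rho_jP$. Set
\[
 \bar\pi=(1-s)\pi_n+s\pi_{n+1}=\bar\rho P\in\Pi.
\]
Expanding $\int\bar\rho\,d\bar\pi=\int\bar\rho^{\,2}dP$ and using the lemma on each term, we get
\begin{align*}
 \int\bar\rho\,d\bar\pi
 &=(1-s)^2\int\rho_n\,d\pi_n+2s(1-s)\int\rho_n\,d\pi_{n+1}+s^2\int\rho_{n+1}\,d\pi_{n+1}\\
 &\le(1-s^2)n+s^2(n+1)=t.
\end{align*}
Hence $D_q(\bar\pi,P)\le\phi_q(t)$ by \eqref{jensen}. Next, \eqref{cost}, the lemma and the concavity of $x^{1/\beta}$ give
\begin{align*}
 \int c\,d\bar\pi-\int c\,d\pi
 &\le2LC\left[(1-s)n^{-1/\beta}+s(n+1)^{-1/\beta}\right]\\
 &\le2LC\left[\frac{n+1-s}{n(n+1)}\right]^{1/\beta}\le2LC\,t^{-1/\beta},
\end{align*}
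because $n(n+1)-(n+1-s)t=s(1-s)(n-s)\ge0$. Adding the two estimates and taking the infimum over $\pi$ proves \eqref{real}.

If $0<\ep\le2LC/\beta$, we may take $t=(2LC/(\beta\ep))^{\beta\tilde q}\ge1$. Since $1-\tilde q=(q-1)\beta\tilde q$, the right-hand side of \eqref{real} becomes
\begin{equation}\label{plain}
 K_{2,q}\,\ep^{\tilde q}+\frac{K_{1,q}\,\ep^{\tilde q}-\ep}{q-1}.
\end{equation}
This equals the right-hand side of \eqref{rate}, as $\beta\tilde q\,\ep\log_{\tilde q}(1/\ep)=(\ep^{\tilde q}-\ep)/(q-1)$.
\end{proof}

\section{Sharpness of the convergence rate}\label{sec:sharp}

The next argument is the pointwise inequality behind the constant dual potentials used in \cite[Section 5]{SY}; see also \cite[Section 4]{EN24}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $\OT=0$. For $a>0$, the set $S=\{c\le a\}$ satisfies $P(S)\le(2a)^d$ and $c\ge a-a\mathbf 1_S$. Young's inequality gives $ax-\ep x^q/r\le\ep^{-1/r}(ra/q)^{q/r}$ for $x\ge0$. Thus every coupling $\pi=\rho P$ of finite entropy satisfies
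\[
 \int c\,d\pi+\ep D_q(\pi,P)+\frac\ep r
 \ \ge\ a-\int_S\Bigl(a\rho-\frac\ep r\rho^q\Bigr)dP\ \ge\ a-Ma^m,
\]
where $m=d+q/r$ and $M=2^d(r/q)^{q/r}\ep^{-1/r}$. At $a=(mM)^{-1/(m-1)}$, the right-hand side is
\[
 \Bigl(1-\frac1m\Bigr)(mM)^{-\frac r{rd+1}}=\tilde K_{1,q}(2\ep)^{\frac1{rd+1}}.
\]
This proves the first inequality. For the second, the weighted arithmetic--geometric mean inequality gives $(1/r)^{r/q}\le\frac rq\cdot\frac1r+\frac1q=\frac2q$. Therefore $1/r\le(2/q)^{q/r}\le\tilde K_{2,q}$, since $q/r\le d+1/r$.
\end{proof}

We now justify the range of $\ep$ in Theorem \ref{thm:rate}. The cost below is Lipschitz, so it also satisfies the full condition $(\mathrm A_{L,C})$.

\begin{prop}\label{prop:range}
For every $\lambda>1$, there are spaces, marginals, an $L$-Lipschitz cost and parameters $p,q,C,\beta$ as in Theorem \ref{thm:rate} for which \eqref{rate} fails at $\ep=2\lambda LC/\beta$.
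\end{prop}

\begin{proof}
Let $\beta\ge1$, $q=1+1/\beta$ and $p=1$. Take $X_1=X_2=C([0,1])$ and $c(f,g)=\|f-g\|_\infty$, so that $L=1$. The Kuratowski embedding $J(u)=|u-\cdot\,|^{1/\beta}$ of $[0,1]$ satisfies $\|J(u)-J(v)\|_\infty=|u-v|^{1/\beta}$. Let $\mu_1=\mu_2$ be the image of Lebesgue measure under $J$. Then $\OT=0$.

If $I\subset[0,1]$ is a closed interval of length $1/n$, every function in $J(I)$ lies within $\frac12n^{-1/\beta}$ of $\frac12(\max_{u\in I}J(u)+\min_{u\in I}J(u))$, with the extrema taken pointwise. Hence $\mathrm{quant}_1(\frac12,\beta)$ holds, and the value of $\ep$ in question is $\lambda/\beta$. By \eqref{plain}, the right-hand side of \eqref{rate} equals $2\sqrt\lambda-\lambda<1$, whatever $\beta$ is.

Identify couplings with measures on $[0,1]^2$ through $J$. If $\pi$ has density $\rho$, the inequalities $e^z\ge1+z$ and $\log z\ge-1/z$ give, $\pi$-almost everywhere,
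\[
 |u-v|^{1/\beta}+\ep\phi_q(\rho)
 \ge1+\frac\lambda\beta\log\bigl(\rho\,|u-v|^{1/\lambda}\bigr)
 \ge1-\frac\lambda\beta\,\frac{|u-v|^{-1/\lambda}}{\rho}.
\]
Integrating against $\pi$, we obtain
\[
 \OT_{q,\ep}\ge1-\frac\lambda\beta\int_0^1\!\!\int_0^1|u-v|^{-1/\lambda}\,du\,dv.
\]
The integral is finite because $\lambda>1$. For large $\beta$, this lower bound exceeds $2\sqrt\lambda-\lambda$.
\end{proof}

\section{Conclusions}

The rate of Suguro--Yachimura follows from one property of the one-sided block approximation on $n$ cells: its density has integral at most $n$ against every coupling. Testing against the approximation itself bounds the entropy. Testing against the approximation on $n+1$ cells as well gives the stated constants without rounding.

The proof of \eqref{real} uses only that $\phi_q$ is increasing and concave. With $\log$ in its place, it bounds the KL regularization error by
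\[
 \beta\ep\log\frac{2LC}{\beta\ep}+\beta\ep\qquad(0<\ep\le2LC/\beta),
\]
which is the limit of the right-hand side of \eqref{rate} as $q\to1$. For $q>2$ concavity fails, and cells of small mass require separate control; see \cite[Section 2.5]{CGN}.

\end{document}
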